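# On the price of adaptivity in black-box novelty detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal $p$-values turn any score into a novelty detector with false discovery rate (FDR) control, and Storey-type estimators let this detector adapt to the proportion $\pi_0$ of inliers. We compare this scheme with arbitrary algorithms, in the i.i.d. two-group model and without any regularity assumption. Let $A$ be an algorithm for samples of large size $m$ that controls the FDR at level $\alpha$ for all distributions. Using $A$ as a black box, we learn a score and a randomized level. Up to an arbitrarily small additive loss, the conformal Benjamini–Hochberg procedure then keeps a fraction $\pi_0$ of the power of $A$ from $O(m)$ observations, and its Storey version keeps all of it from $O(m^2)$ observations. Both control the FDR even if $A$ does not. We then prove that the square is necessary for every black-box method with this guarantee, conformal or not. With between $m$ and $m^2/(\log m)^{10}$ observations, such a method can be as weak as a coin flip while $A$ has power close to one. For small $\alpha$, it cannot even guarantee noticeably more than the fraction $\pi_0$. In the worst case, adapting to $\pi_0$ therefore squares the sample size, and Storey's estimator pays the optimal price up to logarithmic factors.

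## 1 Introduction

### 1.1 Background

In novelty detection, one observes a sample of inliers and a test sample that contains an unknown proportion $\pi_0$ of inliers. The standard distribution-free method scores each point, converts the scores into conformal $p$-values, and applies the Benjamini–Hochberg (BH) procedure [2, 4, 15]. Its FDR is at most $\pi_0\alpha$, and Storey's estimator [20] aims to recover the lost factor $\pi_0$.

Gao and Roquain [11] asked how to perform this adaptation optimally. For a fixed score with a regular distribution, they show that minimizing Storey estimators is asymptotically optimal within a class of plug-in BH rules. They also stress that the available score is usually imperfect in high dimension. This raises the question of whether the scheme itself is optimal. A competing algorithm could process both samples jointly, never compute a score, and bound $\pi_0$ without locating any region free of novelties.

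What the conformal scheme offers is a guarantee that does not depend on the learning algorithm behaving well. We call any black-box method with this property a *safe wrapper*, and we ask:

> If a black box happens to control the FDR on samples of size $m$, how many observations does a safe wrapper need in order to be as powerful?

We determine the answer up to logarithmic factors, and show that it is governed by the adaptation to $\pi_0$. Throughout, the data are i.i.d., $m$ is large, and our positive results allow an arbitrarily small additive loss of power.

### 1.2 Without adaptation

**Contribution 1: a linear sample size suffices.** From $O(m)$ observations, we build a conformal BH procedure with a randomized level. It matches the black box at every distribution where the FDR of the latter is at most $\pi_0\alpha$. Where that FDR is only at most $\alpha$, it keeps a fraction $\pi_0$ of the power (Theorem 4.1).

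### 1.3 With adaptation

**Contribution 2: a quadratic sample size suffices.** From $O(m^2)$ observations and polynomially many calls, we build a conformal Storey procedure with a randomized level. It matches, at every distribution, any black box with distribution-free FDR control (Theorem 4.2). The constants do not depend on the data space.

**Contribution 3: no safe wrapper does better.** Below $m^2/(\log m)^{10}$ observations, every safe wrapper fails on some valid black box, whatever its form and its computing power (Theorem 4.3). For small $\alpha$, the fraction $\pi_0$ reached by non-adaptive BH is already essentially the best worst-case guarantee in this range.

### 1.4 Comparison with previous optimality results

Optimality in multiple testing is usually measured against a likelihood ratio oracle [13, 17, 21]. In the conformal setting, such an oracle is approached when the ratio can be learned [15]. The results of [11] instead fix the score. Here the competitor is arbitrary and nothing is assumed about learnability. Every FDR procedure can also be rewritten in terms of compound e-values [14], but the validity of that representation rests on the validity of the procedure, so it is not a safe wrapper.

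Several of our tools come from other areas.

- Bounding $\pi_0$ by a ratio of masses on a learned set goes back to [6]. Our use of an indistinguishable configuration with a larger null proportion follows [11].
- Replacing the truth by a model that given algorithms cannot distinguish from it is the idea behind the dense model theorem [19] and outcome indistinguishability [9]. The closest results we know concern hypothesis testing from many samples [10, 16]; see also [12].
- Turning a distinguisher into a log-loss improvement appears in [1, 8]. Quadratic oversampling appears for additive contamination in [5].
- Safe wrappers are in the spirit of program checking [7].
- The lower bound uses collision tests [3] and the moment matching method for support size [18, 22]. Its new ingredient is a system of hidden tags that makes a detector valid for a reason that no query reveals.

## 2 Preliminaries

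### 2.1 Setting

Let $\mathcal X$ be a measurable space. A parameter is a triple $\theta=(\pi_0,P_0,P_1)$, where $\pi_0\in(0,1]$ and $P_0,P_1$ are arbitrary laws on $\mathcal X$. We put $\pi_1=1-\pi_0$ and $F=\pi_0P_0+\pi_1P_1$, and write $P(\varphi)=\int\varphi\,dP$.

The inliers $Y_1,\dots,Y_n$ are i.i.d. with law $P_0$. Independently, each test point $X_1,\dots,X_m$ is an inlier with law $P_0$ with probability $\pi_0$, and a novelty with law $P_1$ otherwise. The corresponding index sets are $\mathcal H_0$ and $\mathcal H_1$.

A *detector* $A$ of size $(n,m)$ is a measurable map from these data and an independent seed to a rejection set $R\subset[m]$. As in [11],
$$
\mathrm{FDR}_\theta(A)=\mathbb E\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{Pow}_\theta(A)=\mathbb E\frac{|R\cap\mathcal H_1|}{m}.
$$
The detector is *valid at level $\alpha$* if $\mathrm{FDR}_\theta(A)\le\alpha$ for all $\theta$.

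**Definition 1.** A *wrapper* $\mathcal W$ with *budget* $N$ is a measurable randomized algorithm that receives $N$ inliers and $N$ test points and rejects some of the test points. It may call a detector $A$ of size $(n,m)$ finitely many times, on any inputs and seeds of its choice. We write $\mathcal W^A$ for the resulting detector. The wrapper is *safe at level $\alpha$* if $\mathcal W^A$ is valid at level $\alpha$ for every $A$, valid or not.

### 2.2 Conformal BH procedures

Suppose that $N'$ inliers and $N'$ test points are scored independently by a fixed randomized rule with continuous score distributions. The conformal $p$-value of test point $i$ is
$$
p_i=\frac{1+\#\{\text{inlier sample scores}\ge \text{score of } i\}}{N'+1}.
$$
The procedure $\mathrm{BH}_a$ rejects the $k$ smallest $p$-values, where $k$ is the largest integer with $p_{(k)}\le ak/N'$. For $\lambda\in(0,1)$ with $(N'+1)\lambda$ an integer, Storey's estimator is
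$$
\hat\pi_{0,\lambda}=\frac{1+\#\{i:p_i\ge\lambda\}}{N'(1-\lambda)}.
$$
For every $a>0$,
$$
\mathrm{FDR}(\mathrm{BH}_a)\le\pi_0a,\qquad \mathrm{FDR}(\mathrm{BH}_{a/\hat\pi_{0,\lambda}})\le a. \tag{1}
$$
These bounds are due to [2, 15]; see Corollary 3.2 and Remark 3.1 of [11] for this form of the second one. Both are trivial when $a\ge1$.

## 3 New procedures with FDR control

Fix $\alpha\in(0,1)$ and an accuracy $\varepsilon\le1/40$ with $1/\varepsilon$ an integer. Put
$$
\eta=\varepsilon^3,\qquad K=\eta^{-4},\qquad \delta=\frac{\eta^2}{4(n+m)}.
$$
Below, $C_\varepsilon$ denotes a sufficiently large fixed polynomial in $1/\varepsilon$. We randomly permute the test points before each call to $A$, which changes neither its FDR nor its power.

### 3.1 Learning rejection rules by planting

A *context* consists of $n$ draws from $P_0$, $m-1$ draws from $F$, and the seeds. Plant a point $x$ as the first test point of a context and run $A$. Let $e\in\{0,1\}$ indicate whether $x$ is rejected, and let $r=|R|/m$.

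Split $(\varepsilon,1]$ into bins $I_b=(r_b-\eta,r_b]$. Averaging over the context, define
$$
s_b(x)=\mathbb P(e=1,\ r\in I_b),\qquad w(P_0,F)=\sum_b\frac{P_0(s_b)}{r_b}\in[0,1/\varepsilon].
$$
The quantity $w$ is defined for any pair of laws. By symmetry, $\mathrm{FDR}_\theta(A)=\pi_0\,\mathbb E[e/r]$ with $x\sim P_0$ and $0/0=0$. Moreover, runs with $r\le\varepsilon$ contribute at most $\varepsilon$ to the power. Hence
$$
\pi_0\,w(P_0,F)\le\mathrm{FDR}_\theta(A),\qquad \mathrm{Pow}_\theta(A)\le\varepsilon+\sum_b\pi_1P_1(s_b). \tag{2}
$$

Now take $K$ independent data sets of size $(n,m)$, with their seeds. Let $\hat\omega_b$ be the fraction of them on which $r\in I_b$. Removing their first test points gives $K$ contexts, and $\hat s_b(x)$ denotes the empirical version of $s_b(x)$ over these contexts. Set
$$
\varphi_b=1\wedge\frac{\hat s_b}{\hat\omega_b},\qquad \beta_b=\frac{\hat v_b+3\eta}{(1-2\varepsilon)r_b},\qquad \bar\beta=\sum_b\hat\omega_b\beta_b,
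$$
where $\varphi_b=0$ if $\hat\omega_b=0$, and $\hat v_b$ is the mean of $\varphi_b$ over $K$ fresh inliers. The rule $\varphi_b$ imitates $A$ on the runs that fall in bin $b$. The number $\beta_b$ is the BH level needed to reproduce its rejections.

### 3.2 Learning a region on which to estimate $\pi_0$

By (2), a valid detector implicitly asserts that $\pi_0\le\alpha/w(P_0,F)$. The next result turns this assertion into a set on which Storey's estimator can check it. To break ties, each point carries an independent uniform mark in $[0,1]$, and we keep the notation $P_0,F$ for the marked laws.

**Proposition 3.1.** From $C_\varepsilon(n+m)^2$ points of each sample and polynomially many calls to $A$, one can compute a set $\Psi\subset\mathcal X\times[0,1]$ and a number $\tilde\pi_0\in[\eta,2]$ with the following property. If $A$ is valid at level $\alpha$, then for every $\theta$, with probability at least $1-3\eta$,
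$$
P_0(\Psi)\ge\frac\delta5,\qquad F(\Psi)\le2\delta,\qquad \frac{F(\Psi)}{P_0(\Psi)}\le\tilde\pi_0-\eta,\qquad \tilde\pi_0\,w(P_0,F)\le\alpha+\varepsilon. \tag{3}
$$
Membership in $\Psi$ is decided with polynomially many calls.

The proof is in Section A.1.

### 3.3 The planted BH and planted Storey procedures

**Definition 2.** The *planted BH* (PBH) and *planted Storey* (PS) procedures set aside $\lfloor\varepsilon N\rfloor$ points of each sample for training. Let $N'$ be the number of points left in each sample.

1. Compute $\hat\omega_b,\varphi_b,\beta_b$. For PBH, put $\Psi=\emptyset$ and $\tilde\pi_0=1$. For PS, compute $\Psi$ and $\tilde\pi_0$ from Proposition 3.1.
2. Let $\vartheta=1\wedge\alpha/(\tilde\pi_0\bar\beta)$. Select bin $b$ with probability $\vartheta\hat\omega_b$ and put $\hat\alpha=\tilde\pi_0\beta_b$. With the remaining probability, put $\hat\alpha=0$ and reject nothing.
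3. Flag each remaining point $x$ outside $\Psi$ with probability $\varphi_b(x)$. Give the score $0$ to points in $\Psi$, the score $2$ to flagged points and the score $1$ to the others. Add independent $U(0,1)$ noise to all scores.
4. PBH applies $\mathrm{BH}_{\hat\alpha}$. PS applies $\mathrm{BH}_{\hat\alpha/\hat\pi_{0,\lambda}}$, where $1-\lambda=\lfloor(N'+1)\delta/10\rfloor/(N'+1)$.

**Theorem 3.2.** For every detector $A$ and every $\theta$, the FDR of PBH is at most $\pi_0\alpha$ and that of PS is at most $\alpha$. In particular, both wrappers are safe.

*Proof.* Apply (1) conditionally on steps 1 and 2. Given the training data, the mean of $\hat\alpha$ is $\vartheta\tilde\pi_0\bar\beta\le\alpha$. ∎

The level is randomized because the FDR is an expectation. A valid detector may gain power by mixing cautious and bold runs [13, 17], and the wrapper has to follow it.

## 4 Optimality among black-box methods

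### 4.1 Power guarantees

**Theorem 4.1 (Linear budget).** Let $m\ge\varepsilon^{-12}$ and $N\ge C_\varepsilon(n+m)$. For every detector $A$ of size $(n,m)$ and every $\theta$,
$$
\mathrm{Pow}_\theta(\mathrm{PBH}^A)\ \ge\ \Big(1\wedge\frac{\pi_0\alpha}{\mathrm{FDR}_\theta(A)}\Big)\mathrm{Pow}_\theta(A)-\frac{20\varepsilon}\alpha .
$$

For a valid $A$, the factor in parentheses is at least $\pi_0$. If $\pi_0$ were known, one would lose only the additive term by running PBH at level $\alpha/\pi_0$, or by rejecting everything when $\pi_0\le\alpha$.

**Theorem 4.2 (Quadratic budget).** Let $m\ge\varepsilon^{-12}$ and $N\ge C_\varepsilon(n+m)^2$. For every detector $A$ of size $(n,m)$ that is valid at level $\alpha$, and every $\theta$,
$$
\mathrm{Pow}_\theta(\mathrm{PS}^A)\ \ge\ \mathrm{Pow}_\theta(A)-\frac{20\varepsilon}\alpha .
$$

Both theorems are proved in Section A.2.

**Remark 4.1.** Theorems 3.2 and 4.2 remain true if PS uses the min-Storey estimator of [11] with parameters $(1-\lambda,\eta)$; see Section A.3.

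### 4.2 A lower bound for all safe wrappers

**Theorem 4.3.** Let $\mathcal X=[0,1]$ and fix $\alpha,\zeta\in(0,1)$. Each statement below holds for all large $m$, and for every wrapper $\mathcal W$ for detectors of size $(m,m)$ that is safe at level $\alpha$ and has budget
$$
m\le N\le m^2/(\log m)^{10}.
$$

(i) There exist a detector $A$, valid at level $\alpha$, and a parameter $\theta$ such that
$$
\mathrm{Pow}_\theta(A)\ge1-\zeta,\qquad \mathrm{Pow}_\theta(\mathcal W^A)\le\alpha+\zeta .
$$

(ii) Fix also $\pi\in(0,1-\zeta)$ and assume $\alpha\le\pi\zeta/4$. There exist a detector $A$, valid at level $\alpha$, and a parameter $\theta$ with $\pi_0=\pi$ such that
$$
\mathrm{Pow}_\theta(A)\ge\zeta/6,\qquad \mathrm{Pow}_\theta(\mathcal W^A)\le(1+\zeta)\,\pi_0\,\mathrm{Pow}_\theta(A).
$$

The proof is in Section B. For comparison with (i), rejecting everything with probability $\alpha$ is always safe and has power $\alpha\pi_1$. Part (ii) matches Theorem 4.1. Table 1 summarizes the three theorems.

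| Budget $N$ | Power relative to a valid $A$ | Wrapper |
|---|---|---|
| $C_\varepsilon m$ | at least a fraction $\pi_0$ | PBH |
| from $m$ to $m^2/(\log m)^{10}$ | at most about $\pi_0$ in the worst case, for small $\alpha$ | any safe wrapper |
| $C_\varepsilon m^2$ | all of it | PS |

*Table 1: Results for $n=m$ large, up to the additive loss $20\varepsilon/\alpha$.*

The idea of the lower bound is as follows. The inliers are spread over about $m^2$ cells, most of which contain no novelty. Each cell that does contain novelties has a secret companion point, its tag. By counting collisions, the detector checks that the excess test mass of each cell is proportional to the mass of its tag. Since most cells have no tag, this certifies a bound on $\pi_0$. A wrapper cannot tell a tag that does not exist from a tag that it has not yet sampled.

## 5 Discussion

Scoring points one at a time and applying BH costs only a constant factor in sample size, compared with an arbitrary detector. Safe adaptation to $\pi_0$ costs a square in the worst case. Up to logarithmic factors, Storey and min-Storey estimators attain this cost, and no black-box method improves on it.

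These results have limits. The constants $C_\varepsilon$ are large, so our procedures establish rates and are not tuned for practice. The loss of power is additive, which makes the bounds uninformative for very sparse signals. The lower bound concerns black-box access, and its detector is shown to be valid only for i.i.d. data. We leave open the logarithmic gap, and the price paid by polynomial-time wrappers for detectors that are valid under mere exchangeability.

## A Proofs of the upper bounds

### A.1 Proof of Proposition 3.1

**The algorithm.** Create labelled points $(Z,B)$ by tossing a fair coin $B$ and taking for $Z$ a fresh inlier if $B=0$ and a fresh test point if $B=1$. Then $Z$ has law $Q=(P_0+F)/2$. Put
$$
\ell_0=\eta/\delta=4(n+m)/\eta,\qquad D=7\eta^{-3},\qquad j=D\eta^{-3},\qquad \ell=2j/\delta .
$$
Given $h:\mathcal X\to(0,1)$, define three $[0,1]$-valued statistics of a batch of $\ell$ labelled points.

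- $T_0=B_1$.
- For $T_1$, look at the first $\ell_0$ points. Take the first $n+1$ with label $0$ and the first $m-1$ with label $1$, and use them as a planted inlier and a context. Set $T_1=\varepsilon\sum_b e\,\mathbf 1\{r\in I_b\}/r_b$. If there are too few such points, set $T_1=0$.
- $T_2$ is the mean label of the $j$ points with the lowest values of $h$, ties being broken by the marks.

Compute $h$ by Lemma C.1, and then draw $D$ fresh batches. Each defines a set: the marked points that lie strictly below its $(j+1)$th lowest point. Keep the batch with the smallest value $\hat T$ of $T_2$, and let $\Psi$ be its set. Finally, put
$$
\hat\rho=(\hat T+\eta)\wedge\tfrac35,\qquad \tilde\pi_0=\frac{\hat\rho}{1-\hat\rho}+\eta .
$$
This uses at most $D(D+2)\ell^2\le C_\varepsilon(n+m)^2$ labelled points.

**Using the validity of $A$.** Write $\mathbb E_h$ for the expectation when the labels are redrawn as independent Bernoulli$(h(Z_i))$ variables. By Lemma C.1 and Markov's inequality, with probability at least $1-\eta$,
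$$
|\mathbb ET_a-\mathbb E_hT_a|\le\eta,\qquad a=0,1,2. \tag{4}
$$
Fix such an $h$. Choose $t\in(0,1)$ with $Q(h<t)\le\delta\le Q(h\le t)$, and put $h'=h\vee t$ and $q=Q(h')$. By (4) for $T_0$, we have $t\le q\le\frac12+2\eta$. Define
$$
P'=\frac{(1-h')Q}{1-q},\qquad F'=\frac{h'Q}{q},\qquad \pi'=\frac{t(1-q)}{(1-t)q}\in(0,1].
$$
Since $h'\ge t$, we have $F'\ge\pi'P'$. Thus $(P',F')$ arises from a parameter with null proportion $\pi'$. As $A$ is valid at this parameter, (2) gives $\pi'w(P',F')\le\alpha$.

Under the true law, $T_1$ lacks points with probability at most $4/\ell_0\le\eta$, by Chebyshev's inequality. Replacing $h$ by $h'$ affects the first $\ell_0$ labels with probability at most $\ell_0\delta=\eta$. Under $\mathbb E_{h'}$ and given the labels, the points are independent with laws $P'$ and $F'$. Therefore
$$
\varepsilon\,w(P_0,F)\le\mathbb ET_1+\eta\le\mathbb E_hT_1+2\eta\le\mathbb E_{h'}T_1+3\eta\le\varepsilon\,w(P',F')+3\eta .
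$$
It follows that
$$
\pi'w(P_0,F)\le\alpha+\frac{3\eta}\varepsilon,\qquad \frac t{1-t}=\pi'\frac q{1-q}\le\pi'+10\eta. \tag{5}
$$

**The selected set.** A batch contains fewer than $j$ points with $h\le t$ with probability at most $2/j\le\eta$. Hence $\mathbb E_hT_2\le t+\eta$, and (4) gives $\mathbb ET_2\le t+2\eta$. Applying Chebyshev's inequality to the average over the $D$ batches shows that $\hat T\le t+3\eta$ with probability at least $1-\eta$.

Consider one batch and its set $\Psi$, and let $\rho=F(\Psi)/(2Q(\Psi))$. The mass $Q(\Psi)$ is the $(j+1)$th smallest of $\ell$ uniform variables. Given $\Psi$, the variable $jT_2$ is binomial with parameters $(j,\rho)$. By Chebyshev's inequality, the conditions
$$
\delta/4\le Q(\Psi)\le\delta,\qquad |T_2-\rho|\le\eta
$$
fail with probability at most $4/j+1/(4j\eta^2)\le\eta/D$. They therefore hold for all $D$ batches with probability at least $1-\eta$.

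On these events, the selected set satisfies $\rho\le\hat\rho=\hat T+\eta\le t+4\eta\le3/5$. This gives
$$
P_0(\Psi)=2(1-\rho)Q(\Psi)\ge\frac\delta5,\qquad F(\Psi)\le2\delta,\qquad \frac{F(\Psi)}{P_0(\Psi)}=\frac\rho{1-\rho}\le\tilde\pi_0-\eta .
$$
The map $x\mapsto x/(1-x)$ is $25/4$-Lipschitz on $[0,3/5]$, so (5) yields $\tilde\pi_0\le\pi'+36\eta$. Since $w\le1/\varepsilon$, we obtain $\tilde\pi_0w(P_0,F)\le\alpha+39\varepsilon^2\le\alpha+\varepsilon$. ∎

### A.2 Proof of Theorems 4.1 and 4.2

We treat both procedures together and write $w=w(P_0,F)$.

**Step 1: the rules $\varphi_b$ imitate $A$.** Let $t_b(x)=\mathbb P(r\in I_b)$ when $x$ is planted, let $\hat t_b$ be its empirical version, and let $\omega_b=F(t_b)$. The variables $t_b(X_i)-\omega_b$, $i\in[m]$, are mutually orthogonal projections of $\mathbf 1\{r\in I_b\}$. Hence $\mathrm{Var}_F(t_b)\le1/m$. Since $\hat s_b\le\hat t_b$ and $m\ge K$,
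$$
\mathbb E\,F\big((\hat s_b-\hat\omega_b)_+\big)\le\mathbb EF|\hat t_b-t_b|+F|t_b-\omega_b|+\mathbb E|\omega_b-\hat\omega_b|\le3\eta^2. \tag{6}
$$
We have $\hat\omega_b\varphi_b=\hat s_b-(\hat s_b-\hat\omega_b)_+$ and $\pi_1P_1\le F$, and there are at most $1/\eta$ bins. Thus (2) and (6) give
$$
\mathbb E\sum_b\hat\omega_b\,\pi_1P_1(\varphi_b)\ge\mathrm{Pow}_\theta(A)-\varepsilon-3\eta .
$$
By symmetry, $F(s_b)=\mathbb E[r\,\mathbf 1\{r\in I_b\}]\ge(r_b-\eta)\omega_b$. Both $\mathbb E|F(\hat s_b)-F(s_b)|$ and $\mathbb E|\hat\omega_b-\omega_b|$ are at most $\eta^2$. Together with (6), this gives
$$
\mathbb E\sum_b\hat\omega_b\big(r_b-F(\varphi_b)\big)_+\le\sum_b(\eta\omega_b+5\eta^2)\le6\eta .
$$
Call $b$ *good* if $F(\varphi_b)\ge(1-\varepsilon)r_b$. The other bins satisfy $r_b-F(\varphi_b)>\varepsilon^2$, so their expected total weight is at most $6\varepsilon$. Consequently
$$
\Sigma:=\sum_{b\text{ good}}\hat\omega_b\,\pi_1P_1(\varphi_b)\in[0,1]\quad\text{satisfies}\quad\mathbb E\Sigma\ge\mathrm{Pow}_\theta(A)-7\varepsilon-3\eta. \tag{7}
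$$

**Step 2: the factor $\vartheta$.** Let $\hat w$ be the mean of $\sum_b\hat s_b/r_b$ over the $K$ fresh inliers. It averages a kernel with values in $[0,1/\varepsilon]$ over $K$ contexts and $K$ inliers, so $\mathbb E|\hat w-w|\le1/(\varepsilon\sqrt K)\le\varepsilon$.

Put $\xi=|\hat w-w|+\varepsilon$. As $\hat\omega_b\varphi_b\le\hat s_b$,
$$
\bar\beta\le\frac{\hat w+3\eta/\varepsilon}{1-2\varepsilon}\le(1+4\varepsilon)(w+\xi).
$$
Since $\tilde\pi_0\le2$, this implies $\alpha\vee\tilde\pi_0\bar\beta\le(1+4\varepsilon)(1+2\xi/\alpha)(\alpha\vee\tilde\pi_0w)$. Hence
$$
\vartheta\ge\Big(1\wedge\frac\alpha{\tilde\pi_0w}\Big)-4\varepsilon-\frac{2\xi}\alpha,\qquad \mathbb E\xi\le2\varepsilon. \tag{8}
$$

**Step 3: flagged points are rejected.** Let $\mathcal E$ be the event that $P_0(\varphi_b)\le\hat v_b+\eta$ for all $b$ and, for PS, that (3) holds. By Chebyshev's inequality and Proposition 3.1, $\mathbb P(\mathcal E)\ge1-4\eta$. Condition on training data in $\mathcal E$ and on the selection of a good bin $b$. Note that $F(\Psi)\le\eta$.

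Since $N'\ge\eta^{-3}$, the following two bounds hold with probability at least $1-2\eta$:

- the flagged fraction of the inlier sample is at most $P_0(\varphi_b)+\eta$;
- the flagged fraction of the test sample is at least $F(\varphi_b)-2\eta\ge(1-2\varepsilon)r_b$.

Each flagged test point then has $p_i\le\hat v_b+3\eta=\beta_b(1-2\varepsilon)r_b$. So BH at any level at least $\beta_b$ rejects all flagged test points. This covers PBH.

For PS, we must also check that $\hat\pi_{0,\lambda}\le\tilde\pi_0$. Put $u_0=1-\lambda$ and $\pi_\Psi=F(\Psi)/P_0(\Psi)\le2$. We have $p_i\ge\lambda$ exactly when the score of $i$ lies below the inlier score of rank $(N'+1)u_0+1$, counted from the bottom. The distribution function of an inlier score, evaluated at this order statistic, is a beta variable $V$ with mean $u_0+1/(N'+1)$ and variance at most $2u_0/N'$.

Within $\Psi$, the scores are uniform under both laws. So, given $V\le P_0(\Psi)$, the count $\#\{i:p_i\ge\lambda\}$ is binomial with parameters $(N',\pi_\Psi V)$. Now $u_0\le P_0(\Psi)/2$, and $N'u_0\eta^3$ exceeds any prescribed constant by the choice of $C_\varepsilon$. Two applications of Chebyshev's inequality give
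$$
\hat\pi_{0,\lambda}\le\pi_\Psi+\eta/2\le\tilde\pi_0 \tag{9}
$$
with probability at least $1-\eta$.

**Step 4: conclusion.** Given $b$, the expected fraction of flagged novelties is at least $\pi_1P_1(\varphi_b)-\eta$. By Step 3, the power is at least $(1-\varepsilon)\big(\mathbb E[\vartheta\Sigma\mathbf 1_{\mathcal E}]-4\eta\big)$.

Let $\vartheta^*$ be a deterministic lower bound for $1\wedge\alpha/(\tilde\pi_0w)$ on $\mathcal E$. By (7) and (8), the power is at least
$$
\vartheta^*\,\mathrm{Pow}_\theta(A)-12\varepsilon-11\eta-4\varepsilon/\alpha .
$$
For PBH, (2) allows $\vartheta^*=1\wedge\pi_0\alpha/\mathrm{FDR}_\theta(A)$. For PS, (3) allows $\vartheta^*=\alpha/(\alpha+\varepsilon)\ge1-\varepsilon/\alpha$. ∎

### A.3 Proof of Remark 4.1

By Theorem 4.1 of [11], the second bound in (1) also holds for the min-Storey estimator. This estimator is at most $\eta\vee C\hat\pi_{0,\lambda}$, where
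$$
C=\max_{\eta N'\le s\le N'}\mathbb E\Big[1\vee\sup_{u_0\le u\le1}\frac{su}{1\vee N_u}\Big].
$$
Here $N_u$ counts how many of $s-1$ uniform scores are exceeded by at least a fraction $1-u$ of $N'+1$ further uniform scores. In view of (9), it suffices to show that $C\le1+\eta/5$.

Let $H=\sup_u(u-N_u/s)_+$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to both samples, gives $\mathbb EH=O(s^{-1/2})$. If $N_{u_0}\ge su_0/4$, the supremum is at most $1+4H/u_0$. Otherwise it is at most $s$, and Chernoff bounds for the two samples show that this case has probability at most $2\exp(-csu_0)$, with $c>0$ absolute. Both error terms are as small as required once $su_0^2$ is large enough, which $N\ge C_\varepsilon(n+m)^2$ ensures. ∎

## B Proof of Theorem 4.3

We prove a more general statement.

**Proposition B.1.** Fix $\pi,f\in(0,1)$, $\beta\in(0,1]$ and $\upsilon>0$, and put
$$
\bar\pi=\frac{1-f}{1-\beta f},\qquad \Gamma=\frac{1\vee(f/\beta)}{\bar\pi}.
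$$
Assume $\pi\beta<\alpha$ and $\pi<\bar\pi$. For large $m$ and every wrapper as in Theorem 4.3, there exist a valid detector $A$ and a parameter $\theta$ with $\pi_0=\pi$ such that
$$
\mathrm{Pow}_\theta(A)\ge f(1-\pi\beta)-\upsilon,\qquad \mathrm{Pow}_\theta(\mathcal W^A)\le\alpha\Gamma+\upsilon .
$$

Part (i) of the theorem follows with $\beta=1$, $f=1-\zeta/3$, $\pi=(\alpha\wedge\zeta)/3$ and $\upsilon=\zeta/3$.

For part (ii), take $f=\zeta/4$, so that $\alpha/\pi\le f$ and $\bar\pi\ge1-f>\pi$. As $\beta\uparrow\alpha/\pi$, the limit of $\alpha\Gamma$ is at most $\pi f/(1-f)$, whereas $f(1-\pi\beta)\ge f(1-f)>\zeta/6$. Since $(1-f)^{-2}<1+\zeta$, it suffices to take $\beta$ close to $\alpha/\pi$ and $\upsilon$ small.

We now prove the proposition. Constants may depend on all fixed parameters, but not on $m$ or $\mathcal W$.

### B.1 Two random instances

Let $d=\lfloor m^2/(\log m)^7\rfloor$ and $k=\lceil\log d\rceil$. Let $\nu_0,\nu_1$ be the laws of Lemma C.2, for a large constant $L$. Put $p=\beta f$, and choose $\gamma,\gamma'>0$ with $\gamma+\gamma'=(\bar\pi-\pi)(1-p)$ and $\gamma'$ small. The constants $L$ and $\gamma'$ are fixed in Section B.4.

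Draw *cells* $z_1,\dots,z_d$ and *tags* $z_1',\dots,z_d'$ independently and uniformly in $(0,1]$. In *world* $\tau\in\{0,1\}$, draw i.i.d. weights $g_1,\dots,g_d$ from $\nu_\tau$, with average $\bar g$. Define
$$
U=\frac1d\sum_u\delta_{z_u},\qquad G=\frac1{d\bar g}\sum_ug_u\delta_{z_u},\qquad G'=\frac1{d\bar g}\sum_ug_u\delta_{z'_u},
$$
with $G=G'=U$ if $\bar g=0$, and
$$
P_0=p\,\delta_0+(1-p)U,\qquad F=f\delta_0+\pi(1-p)U+\gamma G+\gamma'G'. \tag{10}
$$
In world 0 we take $\pi_0=\pi$, which is possible because $F\ge\pi P_0$. In world 1 all weights are at least one, so we may take
$$
\pi_0=\pi^{(1)}:=\pi+\frac{\gamma}{(1-p)\bar g}\le\bar\pi\le1 .
$$

The weights are bounded by $L^2k^2=o(\sqrt d)$. Hence $\bar g$ differs by $o(1)$ in probability from its mean, which lies in $[1,1+7/L]$. Call a realization of world 0 *regular* if $\bar g\ge1/2$ and at least $d/2$ weights vanish. This has probability $1-o(1)$.

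### B.2 The detector

The detector $A$ knows all the cells, and the tags $z'_u$ with $g_u>0$. We call the known points with index $u$ *group $u$*. For arbitrary laws $(P_0,F)$, define a vector $y(P_0,F)\in\mathbb R^{2d}$ with coordinates
$$
P_0\{z_u\}-\frac{1-p}d,\qquad F\{z_u\}-\pi P_0\{z_u\}-\frac\gamma{\gamma'}\mathbf 1\{g_u>0\}F\{z'_u\},\qquad u\in[d].
$$
Fix a regular realization. Then $y=0$ at the pair (10).

Choose $\pi^+\in(\pi,1)$ with $\pi^+\beta<\alpha$, and suppose that $F\ge\pi^+P_0$. If $g_u=0$, the second coordinate is at least $(\pi^+-\pi)P_0\{z_u\}$. One of the two coordinates is then at least $(\pi^+-\pi)(1-p)/(2d)$ in absolute value. With $c_1=(\pi^+-\pi)^2(1-p)^2/8$, we obtain
$$
F\ge\pi^+P_0\quad\Longrightarrow\quad\|y(P_0,F)\|^2\ge c_1/d. \tag{11}
$$

**Estimating $\|y\|^2$.** The vectors $y_i=y(\delta_{Y_i},\delta_{X_i})$ are i.i.d. with mean $y(P_0,F)$. So the average $\hat S$ of $\langle y_i,y_j\rangle$ over $i<j$ is unbiased for $\|y\|^2$.

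Say that $i$ and $j$ *collide* if $\{X_i,Y_i\}$ and $\{X_j,Y_j\}$ meet a common group. Let $\hat\chi$ be $1/d$ plus the fraction of colliding pairs, and let $\chi=\mathbb E\hat\chi\ge1/d$. We have
$$
|\langle y_i,y_j\rangle|\le c\,\big(\mathbf 1\{i,j\text{ collide}\}+1/d\big).
$$
Every group has mass at most $\sqrt\chi$ under $P_0$ and under $F$. Given $(X_i,Y_i)$, a collision with $j$ thus has probability at most $4\sqrt\chi$. The variance formula for U-statistics gives, uniformly over all $(P_0,F)$,
$$
\mathrm{Var}\,\hat S+\mathrm{Var}\,\hat\chi\le c\Big(\frac\chi{m^2}+\frac{\chi^{3/2}}m\Big)\le\frac{2c\,\chi^{3/2}}m. \tag{12}
$$
Put $\chi_*=9L^2k^2/d$. Since $k^3\sqrt d/m\to0$, the bound (12) is always $o(\chi^2)$, and it is $o(d^{-2})$ when $\chi\le4\chi_*$. At the pair (10), each group has $(P_0+F)$-mass at most $(2+2L^2k^2)/d$, so $\chi\le\chi_*$.

**Definition of $A$.** Let $\hat p$ and $\hat f$ be the fractions of the two samples that are equal to $0$. The detector rejects the test points equal to $0$ if
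$$
\hat\chi\le2\chi_*,\qquad \hat S\le\frac{c_1}{2d},\qquad \alpha\hat f-\pi^+\hat p\ge\frac{\alpha f-\pi^+p}2. \tag{13}
$$
Otherwise it rejects nothing. Note that $\alpha f-\pi^+p>0$.

At the pair (10), the conditions (13) hold with probability $1-o(1)$. The power of $A$ is therefore $f-\pi p-o(1)=f(1-\pi\beta)-o(1)$.

**Validity of $A$.** Consider an arbitrary parameter $(\pi_0,P_0,P_1)$. At least one of the following cases occurs.

- *Case $\pi_0P_0\{0\}\le\alpha F\{0\}$.* Given the data, each rejected point is an inlier with probability at most $\alpha$. So the FDR is at most $\alpha$.
- *Case $\pi^+P_0\{0\}>\alpha F\{0\}$.* The third condition of (13) has probability $O(1/m)$.
- *Case $\pi_0>\pi^+$.* If $\chi>4\chi_*$, the first condition has probability $o(1)$ by (12). Otherwise, the second has probability $o(1)$ by (11) and (12).

These bounds are uniform. For large $m$, the detector is thus valid at level $\alpha$ for every regular realization. For all other realizations, and in world 1, we define $A$ by the same formulas and make no claim about its validity.

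### B.3 The wrapper cannot distinguish the two worlds

Put $t=4N/d$. Given the weights, let $C_u,C'_u$, $u\in[d]$, be independent Poisson variables with means $tg_u$. We have $2tg_u\le8NL^2k^2/d\le1/2$ for large $m$. Expanding the exponential gives
$$
\mathbb P(C_u+C'_u=j)=\sum_{l\ge0}\frac{(-1)^l\,\mathbb E(2tg_u)^{j+l}}{j!\,l!}.
$$
The terms with $j+l\le k$ agree in the two worlds. The $\ell^1$ distance between the two laws is hence at most $\sum_{s>k}1/s!\le2/(k+1)!$. The pair $(C_u,C'_u)$ is a fair binomial split of its sum. So the laws of the whole family of counts are within total variation distance $d/(k+1)!=o(1)$.

We generate the data from these counts. List the cells with multiplicities $C_u$ and the tags with multiplicities $C'_u$, each list in random order. Given the weights and the list lengths, these are independent i.i.d. sequences with laws $G$ and $G'$. With probability $1-o(1)$, both lists have at least $N$ entries. Assign each of the $2N$ data points at random to a component of (10), with probabilities that are the same in both worlds. Read the draws from $G$ and $G'$ off the lists.

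Let $\mathcal V$ consist of the cells, the counts, the tags with $C'_u>0$, and the data. Its laws in the two worlds are within total variation distance $o(1)$.

Let $A^{\mathcal V}$ be defined like $A$, except that it knows only the tags with $C'_u>0$. These tags have $g_u>0$. Hence $A^{\mathcal V}$ agrees with $A$ on every input that avoids the other tags, and it is the same function of $\mathcal V$ in both worlds.

Suppose that the lists are long enough, and run the wrapper with $A^{\mathcal V}$. Its calls involve finitely many points, which are determined by $\mathcal V$ and its own seed. The other tags are uniform and independent of these, so almost surely no call contains one of them. By induction on the calls, the runs with $A$ and with $A^{\mathcal V}$ coincide.

Let $\varrho_\tau$ be the expected fraction of test points rejected by $\mathcal W^A$ in world $\tau$, averaged over the realizations. We have shown that
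$$
\varrho_0=\varrho_1+o(1). \tag{14}
$$

### B.4 Safety in world 1

Consider a test point in world 1, given the data. If it equals $0$, it is an inlier with probability $\pi^{(1)}\beta$. If it lies in a cell with $g_u=1$, it is an inlier with probability one.

Let $Nx_1$, $Nx_2$ and $Nx_3$ be the numbers of rejections at $0$, in such cells, and elsewhere. Given the data and the rejections, the expected false discovery proportion is at least
$$
\Phi=\frac{\pi^{(1)}\beta x_1+x_2}{x_1+x_2+x_3},
$$
with $0/0=0$. Since the wrapper is safe, $\mathbb E\Phi\le\alpha$.

The function $(x_1+x_2)^2/(\bar\pi\beta x_1+x_2)$ is convex on $[0,f]\times[0,1-f]$. Its values at the corners are $0$, $f/(\bar\pi\beta)$, $1-f$ and $1/\bar\pi$, so it is at most $\Gamma$. By uniform continuity away from the origin, there is $\upsilon'>0$, depending only on $(f,\beta,\upsilon)$, such that the conditions
$$
\pi^{(1)}\ge\bar\pi-\upsilon',\qquad x_1\le f+\upsilon',\qquad x_2\le1-f+\upsilon',\qquad x_3\le\upsilon' \tag{15}
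$$
imply $x_1+x_2+x_3\le\Gamma\Phi+\upsilon/2$.

The cells with $g_u=1$ have total $F$-mass $\pi^{(1)}(1-p)\,\#\{u:g_u=1\}/d$. By Lemma C.2, taking $L$ large and $\gamma'$ small brings $\pi^{(1)}$ arbitrarily close to $\bar\pi$, and this mass arbitrarily close to $1-f$, with probability $1-o(1)$. Since $N\ge m\to\infty$, we can thus fix $L$ and $\gamma'$ so that (15) holds with probability $1-o(1)$, whatever the wrapper rejects. Therefore $\varrho_1\le\alpha\Gamma+\upsilon/2+o(1)$.

By (14), the same bound holds for $\varrho_0$. The power is at most the expected rejected fraction. For large $m$, some regular realization of world 0 thus satisfies $\mathrm{Pow}_\theta(\mathcal W^A)\le\alpha\Gamma+\upsilon$. By Section B.2, its detector is valid and has the required power. ∎

## C Auxiliary results

**Lemma C.1.** Let $(Z,B)$ have any law on $\mathcal X\times\{0,1\}$, and call $\ell$ independent copies a batch. Let $T_0,T_1,T_2$ be $[0,1]$-valued functions of $(Z_i,h(Z_i),B_i)_{i\le\ell}$ and an independent seed. Put $\Delta_a(h)=\mathbb ET_a-\mathbb E_hT_a$, where under $\mathbb E_h$ the labels are redrawn independently as Bernoulli$(h(Z_i))$.

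For any integer $D\ge1$, one can compute from $\ell D(D+1)$ batches a function $h:\mathcal X\to(0,1)$ such that
$$
\mathbb E\sum_{a=0}^2\Delta_a(h)^2\le7/D .
$$
Computing and evaluating $h$ takes a number of evaluations of the $T_a$ that is polynomial in $\ell$ and $D$.

*Proof.* Let $\mathcal L(h)=-\mathbb E[B\log h(Z)+(1-B)\log(1-h(Z))]\ge0$. Start from $h=1/2$, for which $\mathcal L=\log2$, and perform the following update $\ell D$ times.

Choose $a\in\{0,1,2\}$ uniformly. On $D$ fresh batches, average the difference between $T_a$ with the true labels and $T_a$ with redrawn labels. This gives an unbiased estimate $\hat\Delta\in[-1,1]$ of $\Delta_a(h)$, with variance at most $1/D$.

Take one more batch and a uniform index $i\in[\ell]$. For $x\in\mathcal X$ and $b\in\{0,1\}$, replace $(Z_i,B_i)$ by $(x,b)$, and redraw the labels after position $i$ according to $h$. Let $V_b(x)$ be the mean of $\exp(\hat\Delta T_a)$ over these redrawn labels and the seed. Set
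$$
h^+=\frac{hV_1}{hV_1+(1-h)V_0}.
$$
The log-odds change by at most $2$, so all losses remain finite.

Condition on $h$, $a$ and $\hat\Delta$. Let $M_i=\mathbb E_h[\exp(\hat\Delta T_a)\mid Z_1,\dots,Z_\ell,B_1,\dots,B_i]$, evaluated at the true labels. The function $h^+$ does not depend on $(Z_i,B_i)$, so its loss can be evaluated at this pair. The gain in log-likelihood there is $\log(M_i/M_{i-1})$. Averaging over $i$, the sum telescopes:
$$
\mathbb E[\mathcal L(h)-\mathcal L(h^+)]=\frac1\ell\,\mathbb E\log\frac{M_\ell}{M_0}\ge\frac1\ell\Big(\hat\Delta\,\Delta_a(h)-\frac{\hat\Delta^2}8\Big).
$$
The last step uses Jensen's inequality for $M_\ell$ and Hoeffding's lemma for $M_0$.

To obtain a finite algorithm, replace $V_b$ by its average $\hat V_b$ over $28\ell D$ stored draws of the labels and the seed. As $|\log\hat V_b|\le1$, a second-order expansion gives
$$
\mathbb E\log\hat V_b\ge\log V_b-\frac{\exp(4)}{56\ell D}\ge\log V_b-\frac1{\ell D}.
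$$
By Jensen's inequality, the expected logarithm of the denominator of $h^+$ does not increase. Averaging also over $\hat\Delta$ and $a$, the expected gain of one update is at least
$$
\frac1\ell\Big(\frac7{24}\sum_a\Delta_a(h)^2-\frac9{8D}\Big).
$$
The gains sum to at most $\log2$. Return the function held at the start of a uniformly chosen update. It satisfies $\mathbb E\sum_a\Delta_a^2\le\frac{24}{7D}(\log2+\frac98)\le7/D$.

Finally, once the values of $h$ on the batch are stored, $h^+(x)$ is obtained from $h(x)$ with $56\ell D$ evaluations of $T_a$. The total cost is therefore polynomial. ∎

**Lemma C.2.** For every integer $k\ge1$ and every $L\ge30$, there are laws $\nu_0$ on $[0,L^2k^2]$ and $\nu_1$ on $[1,L^2k^2]$ that have the same first $k$ moments and satisfy
$$
\nu_0\{0\}\ge\frac23,\qquad \int_{g>1}g\,d\nu_1(g)\le\frac7L .
$$

*Proof.* Put $x_i=L^2i^2$ and $\psi(x)=x(x-1)(x-L)\prod_{i=1}^k(x-x_i)$. At the roots $x$ of $\psi$, the numbers $1/\psi'(x)$ alternate in sign. By Lagrange interpolation, $\sum_xx^j/\psi'(x)=0$ for $0\le j\le k$. Normalizing the positive and negative parts of these numbers thus gives two laws with the same first $k$ moments. Let $\nu_0$ be the one that charges $0$ and $\nu_1$ the one that charges $1$.

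We have $|\psi'(1)|\le L^{2k+1}(k!)^2$ and $(x_i-1)(x_i-L)\ge x_i^2/2$. Moreover,
$$
\prod_{l\ne i}|i^2-l^2|=\frac{(k+i)!\,(k-i)!}{2i^2}\ge\frac{(k!)^2}{2i^2}.
$$
Hence $x_i|\psi'(1)|/|\psi'(x_i)|\le4/(Li^2)$. Summing over $i$ proves the second claim, which implies $\nu_1\{1\}\ge1-7/L$. Finally,
$$
\nu_0\{0\}=\nu_1\{1\}\frac{|\psi'(1)|}{|\psi'(0)|}\ge\Big(1-\frac7L\Big)\Big(1-\frac1L\Big)\prod_{i\ge1}\Big(1-\frac1{L^2i^2}\Big)\ge\frac23 .\qquad∎
$$
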